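\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\ind}{\mathbf{1}}
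\newcommand{\TQ}{\overline{T}^{(Q)}}

\title{Simplified Regret Analysis\\ for Parallel Gaussian Process Bandit Optimization\\ via Odd and Even Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret bound of Takeno and Iwazaki for Gaussian process batched Thompson sampling (GP-BTS).
In their theorem, the batch size $Q$ contributes only an additive term that does not depend on the horizon.
Their proof compares the delayed posterior variance with variances that include pending observations.
We show that no such comparison is needed.
If time is cut into blocks of length $Q$, the odd blocks never wait for one another, and neither do the even blocks.
One telescoping sum then proves the elliptical potential lemma under delay, with the usual cap $1$ replaced by $1/Q$.
Together with a short bound on the instantaneous regret, this gives the full theorem for cumulative and simple regret.
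The noiseless bounds follow from the same two lemmas.
\end{abstract}

\section{Introduction}

Gaussian process (GP) bandit algorithms \citep{Srinivas2010,Chowdhury2017} maximize an unknown function by letting a GP model of the past evaluations choose the next one.
When several evaluations run at once, each input must be chosen while the last $Q$ results are still pending.
GP batched Thompson sampling (GP-BTS) \citep{Chowdhury2019,Vakili2021scalable} does so by maximizing a random sample from the posterior that is currently available.

In the earlier regret bounds for GP-BTS, a function of $Q$ multiplies the leading term.
\citet[Theorem~4.3]{TI2026} removed this factor.
They bounded the expected regret of $T$ rounds by $O(\TQ+\gamma_T\sqrt{T\ln T})$, where $\gamma_T$ is the maximum information gain and $\TQ$ does not depend on $T$.
The difficult part of their proof is to control how much the pending observations would reduce the posterior variance.

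In this paper, we prove the same theorem, for the same algorithm and under the same assumptions, without estimating that reduction.
Our contributions are the following (see also Table~\ref{tab:summary}):
\begin{itemize}
    \item We handle the delay by one inequality, Lemma~\ref{lem:potential}. Its proof is a single telescoping sum, and it implies both halves of the key lemma of \citep{TI2026}.
    \item We bound the instantaneous regret by one chain of inequalities (Lemma~\ref{lem:instant}), adapting the second-sample device of \citet{Russo2019}. The two lemmas give the main theorem (Theorem~\ref{thm:noisy}).
    \item We recover the noiseless bounds of \citep{TI2026} from the same lemmas (Theorem~\ref{thm:noiseless}).
\end{itemize}
The results that we quote are the sequential confidence bound, the Lipschitz continuity of the objective, and, for kernel-specific rates, the growth of $\gamma_T$.
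The original proof quotes the same results, and none of them involves delay or Thompson sampling.

\begin{table}[t]
    \caption{Ingredients of the two proofs of Theorem~\ref{thm:noisy}. Lemma numbers in the middle column refer to \citep{TI2026}.}
    \label{tab:summary}
    \centering
    \small
    \begin{tabular}{p{0.2\textwidth}p{0.43\textwidth}p{0.27\textwidth}}
        \toprule
        Step & \citet{TI2026} & This paper \\
        \midrule
        Instantaneous regret & Saturated set, probability of avoiding it, and least uncertain unsaturated input (Lemmas~4.1, B.1) & Comparison with a second sample (Lemma~\ref{lem:instant}) \\
        \addlinespace
        Counting large variances & One-step variance comparison, telescoped over the $Q$ pending inputs of each round (Lemma~4.2) & Odd and even blocks (Lemma~\ref{lem:potential}) \\
        \addlinespace
        Summing small variances & Variance-ratio inequality via mutual information, and two auxiliary posteriors (Lemmas~4.2, A.4) & The same inequality \\
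        \bottomrule
    \end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Parallel and delayed bandits.}
A common way to treat pending observations is to compare the delayed model with the fully updated one.
\citet{Desautels2014} bound the ratio of the two posterior variances.
For linear and generalized linear models, \citet{Chan2021} count the rounds in which the design matrix doubles, and \citet{Howson2022} bound the difference of the inverse design matrices.
\citet{Vakili2023} obtain an additive delay term for a different algorithm, based on elimination.
To our knowledge, the proof in \citep{TI2026} is the only earlier proof of Theorem~\ref{thm:noisy}.
We keep its outer structure: truncate the regret at $2B$, and separate the rounds at the variance level $\lambda^2/Q$.

\paragraph{Elliptical potential lemmas.}
The sequential log-determinant argument is standard \citep{Srinivas2010,Abbasi2013}.
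Its extension to synchronous batches through $\det(\bI+\boldsymbol{M})\ge1+\tr\boldsymbol{M}$ comes from combinatorial linear bandits \citep{Qin2014,Oetomo2019}.
In that setting, \citet[Lemma~2]{Takemura2021} truncate the terms at a level set by the batch size, and their lemma is the closest relative of Lemma~\ref{lem:potential}.
Separating odd from even blocks is a classical device for dependent sequences (see \citep{Yu1994}).
Our observation is that it turns a sliding delay into two synchronous problems, and does so on every subset of the rounds.

\paragraph{Thompson sampling.}
Frequentist analyses rely on the sample being optimistic with constant probability \citep{Agrawal2013}.
The GP analyses in \citep{Chowdhury2017,TI2026} exploit this through the saturated sets of \citep{Agrawal2013}.
\citet{Abeille2017} avoid these sets for linear bandits, and \citet[Lemma~6]{Russo2019} uses an imagined second sample in reinforcement learning.
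Lemma~\ref{lem:instant} adapts their idea.

\section{Preliminaries}

We work in the setting of \citep{TI2026}, which this section recalls.

\subsection{Problem statement}

Let $\cX\subset[0,r]^d$ be compact, and let $\bx^*$ maximize an unknown function $f:\cX\to\RR$.
In round $t\in[T]=\{1,\dots,T\}$, the learner queries $\bx_t$, whose outcome is $y_t$.
When choosing $\bx_t$, it knows only $\cD_{t-Q-1}=\{(\bx_i,y_i)\}_{1\le i\le t-Q-1}$.
We take $T\ge2$ and $Q\ge1$.\footnote{The definition of $\TQ$ presupposes $Q\ge1$. For $Q=0$, our proofs give the bounds stated for $Q=1$, because $\sigma_{t-1}\le\sigma_{t-2}$.}

\paragraph{Regret.}
For a final recommendation $\hat\bx_T$, the cumulative and simple regrets are
\[
    R_T=\sum_{t=1}^T\bigl(f(\bx^*)-f(\bx_t)\bigr),\qquad r_T=f(\bx^*)-f(\hat\bx_T).
\]
Constants in $O(\cdot)$ depend on neither $T$ nor $Q$, and $\widetilde O(\cdot)$ also hides powers of their logarithms.

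\subsection{Gaussian process regression model}

Fix a kernel $k$ and a parameter $\lambda>0$.
For a set $A$ of rounds, put $\bK_A=(k(\bx_i,\bx_j))_{i,j\in A}$, $\bk_A(\bx)=(k(\bx,\bx_i))_{i\in A}$, and $\boldsymbol y_A=(y_i)_{i\in A}$.
The posterior mean and covariance given $A$ are
\begin{align*}
    \mu_A(\bx)&=\bk_A(\bx)^\top(\bK_A+\lambda^2\bI)^{-1}\boldsymbol y_A,\\
    k_A(\bx,\bx')&=k(\bx,\bx')-\bk_A(\bx)^\top(\bK_A+\lambda^2\bI)^{-1}\bk_A(\bx'),
\end{align*}
and the posterior variance is $\sigma_A^2(\bx)=k_A(\bx,\bx)$.
An integer subscript $t$ stands for $A=[t]$, which is empty if $t\le0$.
In the noiseless setting, where $y_t=f(\bx_t)$, we take $\lambda=0$ and use pseudoinverses.

\paragraph{Maximum information gain (MIG).}
The MIG is
\[
    \gamma_n=\gamma_n(\lambda^2)=\frac12\sup_{\bx_1,\dots,\bx_n\in\cX}\ln\det(\bI+\lambda^{-2}\bK_n),\qquad\gamma_0=0.
\]
It is nondecreasing in $n$ and nonincreasing in $\lambda$.
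Kernel-specific rates use the known bounds \citep{Srinivas2010,Vakili2021information}
\begin{equation}
    \gamma_n(\rho^2)\le C\,(n/\rho^2)^a\ln^b(n/\rho^2)\qquad(n\ge n_0,\ 0<\rho\le\rho_0),
    \label{eq:MIG}
\end{equation}
where $C,n_0,\rho_0$ are constants.
Here $(a,b)=(0,d+1)$ for the squared exponential (SE) kernel, and $(a,b)=\bigl(\frac{d}{2\nu+d},\frac{2\nu}{2\nu+d}\bigr)$ for the Mat\'ern kernel of smoothness $\nu$.

\begin{remark}
    These are the exponents used in \citep{TI2026}.
    As noted there, the derivation of the Mat\'ern bound has a flaw, and the repaired bound \citep[Theorem~7]{Iwazaki2025improved} has $b=\frac{4\nu+d}{2\nu+d}$.
    Our proofs work for either value.
    Theorem~\ref{thm:noisy} is unaffected.
    In Theorem~\ref{thm:noiseless}, the repaired value changes $\ln^{5/2}T$ to $\ln^4T$ in the case $d=\nu$.
\end{remark}

\subsection{Regularity assumptions}

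\begin{assumption}\label{as:f}
    The kernel satisfies $k(\bx,\bx)\le1$ on $\cX$, and $f$ lies in its reproducing kernel Hilbert space $\cH_k$ with $\|f\|_{\cH_k}\le B$. In particular, $|f|\le B$.
\end{assumption}

\begin{assumption}[Noisy setting]\label{as:noise}
    We have $y_t=f(\bx_t)+\epsilon_t$, where $\EE[e^{\eta\epsilon_t}\mid\cD_{t-1},\bx_t]\le e^{\eta^2R^2/2}$ for all $t$ and all $\eta\in\RR$.
\end{assumption}

\begin{assumption}\label{as:grid}
    For each $j\in[d]$, the derivative $\partial^2k(\boldsymbol u,\boldsymbol v)/\partial u_j\partial v_j$ is bounded by $L_k^2$ on the diagonal $\boldsymbol u=\boldsymbol v$.\footnote{As usual, the bound is understood along the segments joining points of $\cX$, which is automatic if $\cX$ is convex or $k$ is stationary. It serves only to give Lemma~\ref{lem:lip}, which \citep{TI2026} quotes in the same form.}
    For each $t$, we are given a set $\cX_t\subset\cX$ of at most $(L_kdrt^2)^d$ points such that every point of $\cX$ is within $\ell_1$-distance $1/(L_kt^2)$ of $\cX_t$.
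\end{assumption}

\section{GP-BTS}

This section specifies the algorithm and locates the difficulty in its analysis.

\subsection{Algorithm}

In round $t$, GP-BTS draws a fresh sample and queries its maximizer on the grid:
\[
    g_t\sim\mathcal{GP}(\mu_{t-Q-1},\,\beta_tk_{t-Q-1}),\qquad\bx_t\in\argmax_{\bx\in\cX_t}g_t(\bx).
\]
We use $\beta_t^{1/2}=B+\frac R\lambda\sqrt{2(\gamma_t+\ln t^2)}$ in the noisy setting and $\beta_t^{1/2}=B$ in the noiseless setting.
These values and the grids $\cX_t$ are the ones prescribed by the theorems of \citep{TI2026}.

\subsection{Existing regret analysis}

The regret is governed by the delayed standard deviations $\sigma_{t-Q-1}(\bx_t)$.
Splitting the rounds into about $Q$ sequential subsequences bounds their sum by $O(\sqrt{QT\gamma_{T/Q}})$ \citep{Vakili2021scalable}, which is the origin of the multiplicative factor.

\citet[Lemma~4.2]{TI2026} instead consider
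\begin{equation}
    \cT=\{t\in[T]\mid\sigma_{t-Q-1}^2(\bx_t)\ge\lambda^2/Q\},\qquad\cT^c=[T]\setminus\cT,
    \label{eq:calT}
\end{equation}
and prove, by the two separate arguments listed in Table~\ref{tab:summary}, that
\begin{equation}
    |\cT|\le6Q\gamma_{|\cT|}+Q,\qquad\sum_{t\in\cT^c}\sigma_{t-Q-1}^2(\bx_t)\le8\lambda^2\gamma_T.
    \label{eq:TI}
\end{equation}
The index $|\cT|$ in the first bound is essential.
A count of order $Q\gamma_T$, which is what a direct determinant-doubling argument gives, does not imply the theorem.
For example, if $\gamma_n\asymp n^{1/4}$ and $Q\asymp T^{9/16}$, then $Q\gamma_T\asymp T^{13/16}$, whereas the theorem gives $\widetilde O(T^{3/4})$.

\section{Simplified regret analysis}

We first reduce the regret to a sum of truncated standard deviations, and then bound that sum in each setting.
Put
\begin{gather*}
    \zeta_T=2\ln\bigl(2T^2(L_kdrT^2)^d\bigr),\qquad c_T=\beta_T^{1/2}\bigl(1+\zeta_T^{1/2}\bigr),\\
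    w_t(\bx)=\min\{2B,\,c_T\sigma_{t-Q-1}(\bx)\},\qquad W_T=\sum_{t=1}^Tw_t(\bx_t).
\end{gather*}

\begin{lemma}\label{lem:instant}
    Under Assumptions~\ref{as:f} and \ref{as:grid}, in both the noisy and the noiseless setting, GP-BTS satisfies
    \[
        \EE[f(\bx^*)-f(\bx_t)]\le21\,\EE[w_t(\bx_t)]+43B/t^2\qquad(t\in[T]).
    \]
    Consequently, $\EE[R_T]\le21\,\EE[W_T]+71B$.
\end{lemma}

The proof is in Appendix~\ref{app:instant}.
It asks for optimism from an independent copy of $g_t$ rather than from $g_t$ itself.
The copy is optimistic with constant probability whichever input the algorithm plays.

\subsection{Regret analysis for noisy feedback}

The next lemma is our only estimate of the effect of the delay.

\begin{lemma}[Elliptical potential under delay]\label{lem:potential}
    For any $\lambda>0$, any $\bx_1,\dots,\bx_T\in\cX$, and any $S\subset[T]$,
    \[
        \sum_{t\in S}\min\left\{\frac1Q,\ \frac{\sigma_{t-Q-1}^2(\bx_t)}{\lambda^2}\right\}\le6\gamma_{|S|}.
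    \]
\end{lemma}

The proof is in Appendix~\ref{app:potential}.
Each block of $Q$ consecutive rounds contributes at most $1$ to the sum, and all earlier blocks of the same parity have been observed before it begins.
The log-determinant argument therefore applies to each parity separately.

\begin{theorem}[Theorem~4.3 of \citep{TI2026}]\label{thm:noisy}
    Let Assumptions~\ref{as:f}, \ref{as:noise}, and \ref{as:grid} hold.
    Run GP-BTS and recommend $\hat\bx_T\in\argmax_{\bx\in\cX}\{\mu_T(\bx)-\beta_T^{1/2}\sigma_T(\bx)\}$.
    With $\TQ=\max\{n\in\NN\mid n\le6Q\gamma_n+Q\}$,
    \[
        \EE[R_T]=O\Bigl(\TQ+\gamma_T\sqrt{T\ln T}\Bigr),\qquad
        \EE[r_T]=O\left(\frac{\TQ+\gamma_T\sqrt{T\ln T}}{T}\right).
    \]
    Moreover, $\TQ=O\bigl(Q\ln^{d+1}(eQ)\bigr)$ for the SE kernel and $\TQ=\widetilde O\bigl(Q^{\frac{2\nu+d}{2\nu}}\bigr)$ for the Mat\'ern kernel.
\end{theorem}

The proof, in Appendix~\ref{app:noisy}, takes $S=\cT$ and $S=\cT^c$ in Lemma~\ref{lem:potential}.
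These two choices give \eqref{eq:TI} at once, without the term $+Q$ and with $6$ in place of $8$.

\subsection{Regret analysis for noiseless feedback}

This subsection is not needed for Theorem~\ref{thm:noisy}.
It shows that the two lemmas also cover the remaining regret bounds of \citep{TI2026}.

\begin{theorem}[Theorem~4.5 of \citep{TI2026} and its corollary]\label{thm:noiseless}
    Let Assumptions~\ref{as:f} and \ref{as:grid} and the bound \eqref{eq:MIG} hold. In the noiseless setting, GP-BTS satisfies
    \[
        \EE[R_T]=
        \begin{cases}
            O\bigl(Q\ln^{1/2}T\bigr)&\text{for the SE kernel, or the Mat\'ern kernel with $d<\nu$},\\
            O\bigl(Q\ln^{5/2}T\bigr)&\text{for the Mat\'ern kernel with $d=\nu$},\\
            \widetilde O\bigl(Q+Q^{\nu/d}T^{1-\nu/d}\bigr)&\text{for the Mat\'ern kernel with $d>\nu$}.
        \end{cases}
    \]
    If $\hat\bx_T$ is the best queried input, these bounds divided by $T$ hold for $\EE[r_T]$.
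\end{theorem}

The proof is in Appendix~\ref{app:noiseless}.
It follows \citep{Iwazaki2025noisefree,TI2026} in tuning an artificial noise level, and we claim no new idea there.

\section{Conclusion and future work}

The additive regret bound for GP-BTS follows from two short lemmas.
The delay enters only through the fact that blocks of equal parity are at least $Q$ rounds apart, so the variance reduction due to pending observations never has to be estimated.

\paragraph{Discussion and future work.}
Lemma~\ref{lem:potential} holds for every input sequence, and hence can be used with other selection rules.
We have not improved the order of the regret bounds.
In particular, we do not address the question of the optimal dependence on $Q$ raised in \citep{TI2026}.

\appendix

\section{Auxiliary lemmas}

We quote two standard results.

\begin{lemma}[\citep{deFreitas2012}]\label{lem:lip}
    Under Assumptions~\ref{as:f} and \ref{as:grid}, $|f(\bx)-f(\bx')|\le BL_k\|\bx-\bx'\|_1$ on $\cX$.
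    Hence $f(\bx^*)-\max_{\cX_t}f\le B/t^2$.
\end{lemma}

\begin{lemma}[Theorem~3.11 of \citep{Abbasi2013}; Corollary~3.11 of \citep{Kanagawa2018}]\label{lem:CI}
    Let Assumption~\ref{as:f} hold and let $\delta\in(0,1]$.
    In the noisy setting, with probability at least $1-\delta$,
    \[
        |f(\bx)-\mu_i(\bx)|\le\Bigl(B+\tfrac R\lambda\sqrt{2(\gamma_i+\ln(1/\delta))}\Bigr)\sigma_i(\bx)\qquad\text{for all $i\ge0$ and $\bx\in\cX$}.
    \]
    In the noiseless setting, $|f-\mu_i|\le B\sigma_i$ always holds.
\end{lemma}

Taking $\delta=t^{-2}$ gives, in both settings,
\begin{equation}
    \Pr\bigl(|f-\mu_i|\le\beta_t^{1/2}\sigma_i\text{ on }\cX\bigr)\ge1-t^{-2}\qquad(i\le t).
    \label{eq:CI}
\end{equation}
We also use that $\sigma_A^2(\bx)$ is nonincreasing in $A$ and nondecreasing in $\lambda\ge0$.
Both facts can be read from the identity
$\sigma_A^2(\bx)=\min_{\alpha\in\RR^A}\bigl\{\|k(\bx,\cdot)-\sum_{i\in A}\alpha_ik(\bx_i,\cdot)\|_{\cH_k}^2+\lambda^2\|\alpha\|_2^2\bigr\}$.

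\section{Proof}

\subsection{Proof for Lemma~\ref{lem:instant}}\label{app:instant}

\begin{proof}
    Fix $t$, and drop the subscript $t-Q-1$ from $\cD$, $\mu$, and $\sigma$.
    Let $\bx^\circ$ maximize $f$ on $\cX_t$, and put $\Delta=f(\bx^\circ)-f(\bx_t)\in[0,2B]$.
    Conditionally on $\cD$, let $(g',\bx')$ be an independent copy of $(g_t,\bx_t)$.

    Let $E$ be the event that, everywhere on $\cX_t$,
    \[
        |f-\mu|\le\beta_t^{1/2}\sigma,\qquad|g_t-\mu|\le(\beta_t\zeta_T)^{1/2}\sigma,\qquad|g'-\mu|\le(\beta_t\zeta_T)^{1/2}\sigma.
    \]
    By \eqref{eq:CI} and the Gaussian tail bound, $\Pr(E^c)\le t^{-2}+4|\cX_t|e^{-\zeta_T/2}\le3t^{-2}$.
    Let $U$ be the event that $g'(\bx^\circ)\ge\mu(\bx^\circ)+\beta_t^{1/2}\sigma(\bx^\circ)$.
    By conditional independence, $\Pr(U\mid\cD,\bx_t)\ge\Pr(\mathcal N(0,1)\ge1)>1/7$; if $\sigma(\bx^\circ)=0$, the conditional probability is $1$.

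    Since $\bx'$ maximizes $g'$ and $\bx_t$ maximizes $g_t$, on $E\cap U$ we have
    \begin{align*}
        f(\bx^\circ)\le g'(\bx^\circ)\le g'(\bx')&\le g_t(\bx')+2c_T\sigma(\bx')\\
        &\le g_t(\bx_t)+2c_T\sigma(\bx')\le f(\bx_t)+c_T\sigma(\bx_t)+2c_T\sigma(\bx').
    \end{align*}
    Together with $\Delta\le2B$, this gives $\Delta\ind_U\le w_t(\bx_t)+2w_t(\bx')+2B\ind_{E^c}$.
    The pairs $(\cD,\bx')$ and $(\cD,\bx_t)$ have the same law, and $\Delta$ is a nonnegative function of $\bx_t$. Therefore
    \[
        \tfrac17\EE[\Delta]\le\EE[\Delta\ind_U]\le3\,\EE[w_t(\bx_t)]+6B/t^2.
    \]
    Multiplying by $7$ and adding $f(\bx^*)-f(\bx^\circ)\le B/t^2$ (Lemma~\ref{lem:lip}) proves the first claim.
    The second follows from $43\pi^2/6<71$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:potential}}\label{app:potential}

\begin{proof}
    For $j\ge1$, let $S_j=\{t\in S\mid(j-1)Q<t\le jQ\}$, and let $u_j$ be the contribution of $S_j$ to the sum in the lemma.
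    Since $|S_j|\le Q$, we have $u_j\in[0,1]$.
    Let $A_j=S_{j-2}\cup S_{j-4}\cup\cdots$ collect the earlier blocks of the same parity, so that $A_1=A_2=\emptyset$ and $A_{j+2}=A_j\cup S_j$.
    For $t\in S_j$, every element of $A_j$ is at most $(j-2)Q\le t-Q-1$. Hence
    \begin{equation}
        \sigma_{A_j}^2(\bx_t)\ge\sigma_{t-Q-1}^2(\bx_t)\qquad(t\in S_j).
        \label{eq:gap}
    \end{equation}

    Put $G(A)=\ln\det(\bI+\lambda^{-2}\bK_A)$, with $G(\emptyset)=0$, and let $\bSigma_j=(k_{A_j}(\bx_s,\bx_t))_{s,t\in S_j}$ be the posterior covariance of block $j$ given $A_j$. Then
    \[
        G(A_{j+2})-G(A_j)
        \overset{(i)}{=}\ln\det(\bI+\lambda^{-2}\bSigma_j)
        \overset{(ii)}{\ge}\ln(1+\lambda^{-2}\tr\bSigma_j)
        \overset{(iii)}{\ge}\ln(1+u_j)
        \overset{(iv)}{\ge}u_j\ln2.
    \]
    Here (i) is the Schur complement formula for determinants, (ii) is $\prod_i(1+z_i)\ge1+\sum_iz_i$ for the eigenvalues $z_i\ge0$ of $\lambda^{-2}\bSigma_j$, (iii) is \eqref{eq:gap}, and (iv) is concavity on $[0,1]$.

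    Summed over $j$, the left side telescopes to $G(S_1\cup S_3\cup\cdots)+G(S_2\cup S_4\cup\cdots)\le4\gamma_{|S|}$.
    The lemma follows because $4/\ln2<6$.
\end{proof}

\subsection{Proof for noisy setting}\label{app:noisy}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
    \emph{Cumulative regret.}
    Let $\cT$ be as in \eqref{eq:calT}.
    Lemma~\ref{lem:potential} with $S=\cT$ and with $S=\cT^c$ gives
    \[
        |\cT|\le6Q\gamma_{|\cT|},\qquad\sum_{t\in\cT^c}\sigma_{t-Q-1}^2(\bx_t)\le6\lambda^2\gamma_T.
    \]
    The first inequality implies $|\cT|\le\TQ$.
    By the second and the Cauchy--Schwarz inequality, every run satisfies
    \[
        W_T\le2B\TQ+c_T\lambda\sqrt{6T\gamma_T}.
    \]
    We may assume $k(\bx,\bx)>0$ for some $\bx$, since otherwise $f=0$.
    Repeating this input shows $2\gamma_T\ge\ln(1+Tk(\bx,\bx)/\lambda^2)$, so $\ln T=O(\gamma_T)$ and $c_T=O(\sqrt{\gamma_T\ln T})$.
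    Thus $W_T=O(\TQ+\gamma_T\sqrt{T\ln T})$, and Lemma~\ref{lem:instant} gives the bound on $\EE[R_T]$.

    \emph{Simple regret.}
    On the event in \eqref{eq:CI} with $i=t=T$, the choice of $\hat\bx_T$ gives, for every $t\in[T]$,
    \[
        f(\hat\bx_T)\ge\mu_T(\hat\bx_T)-\beta_T^{1/2}\sigma_T(\hat\bx_T)\ge\mu_T(\bx_t)-\beta_T^{1/2}\sigma_T(\bx_t)\ge f(\bx_t)-2\beta_T^{1/2}\sigma_T(\bx_t).
    \]
    Since $\sigma_T\le\sigma_{t-Q-1}$ and $|f|\le B$, it follows that $r_T\le f(\bx^*)-f(\bx_t)+2w_t(\bx_t)$.
    The event fails with probability at most $T^{-2}$, and $r_T\le2B$ always.
    Averaging over $t$ gives
    \[
        \EE[r_T]\le\frac{\EE[R_T]+2\,\EE[W_T]}{T}+\frac{2B}{T^2},
    \]
    which has the claimed order.

    \emph{Order of $\TQ$.}
    For fixed $\lambda$, \eqref{eq:MIG} gives $\gamma_n=O(n^a\ln^b(en))$ with $a<1$.
    So $n\le6Q\gamma_n+Q$ implies $n^{1-a}=O(Q\ln^b(en))$.
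    As $\ln^b(en)=O(n^{(1-a)/2})$, we first get $n=O(Q^{2/(1-a)})$, and hence $\ln(en)=O(\ln(eQ))$.
    Substituting back yields $\TQ=O\bigl((Q\ln^b(eQ))^{1/(1-a)}\bigr)$, which is the stated order for both kernels.
\end{proof}

\subsection{Proof for noiseless setting}\label{app:noiseless}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
    Sort the values $\sigma_{t-Q-1}(\bx_t)$ as $s_1\ge\dots\ge s_T$, and let $1\le m\le T/Q$.
    List the rounds of the $mQ$ largest values in time order, and keep every $Q$-th one: $t_1<\dots<t_m$.
    Then $t_{j-2}\le t_j-2Q\le t_j-Q-1$ for $j\ge3$.
    So, for any $\rho>0$ in place of $\lambda$ and every $j\in[m]$, the variance at $\bx_{t_j}$ given $\{t_i\mid i\le j-2\}$ is at least $s_{mQ}^2$.
    Lemma~\ref{lem:potential}, applied to these $m$ inputs with delay $1$, gives $m\min\{1,s_{mQ}^2/\rho^2\}\le6\gamma_m(\rho^2)$.
    Hence $s_{mQ}\le\rho$ whenever $6\gamma_m(\rho^2)<m$.

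    For a constant $M\ge1$, choose
    \[
        \rho_m^2=m\exp\bigl(-m^{1/(d+1)}/M\bigr)\quad\text{(SE)},\qquad
        \rho_m^2=Mm^{-2\nu/d}\ln^{b/a}m\quad\text{(Mat\'ern)}.
    \]
    Both tend to $0$.
    For large $m$, \eqref{eq:MIG} bounds $\gamma_m(\rho_m^2)$ by $CM^{-(d+1)}m$ and by $CM^{-a}a^{-b}m$, respectively.
    Fix $M$ so that this bound is less than $m/6$.
    Then $s_{mQ}\le\rho_m$ for $m_0\le m\le T/Q$, where $m_0$ depends on neither $T$ nor $Q$.
    Grouping the $s_n$ by $m=\lfloor n/Q\rfloor$ gives
    \[
        W_T\le2BQm_0+c_TQ\sum_{m_0\le m\le T/Q}\rho_m.
    \]
    The sum is $O(1)$ for the SE kernel and for $d<\nu$.
    It is $O(\ln^{1+b/(2a)}T)=O(\ln^2T)$ for $d=\nu$, and $\widetilde O((T/Q)^{1-\nu/d})$ for $d>\nu$.
    Since $c_T=O(\ln^{1/2}T)$, Lemma~\ref{lem:instant} gives the bounds on $\EE[R_T]$.
    Finally, the best queried input satisfies $r_T\le R_T/T$.
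\end{proof}

\end{document}
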